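# Minimax Optimal Early Stopping Policies for Runs with Several Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the exponent of the cost of early stopping when the prior over runs is unknown. Each run reports $m$ metrics, which form a Markov chain in which higher values are always better and the noise is positively dependent. If the Bayes optimal policy of Streeter (2019) succeeds in expected time $\ell$, the best guarantee available without the prior is $\ell^{4/3+o(1)}$, for every fixed $m\ge2$. No finite number of free training curves improves it. The exponent stays at $4/3$ until $m$ reaches $(1+o(1))\log_2\log_2\ell$, where it jumps to $3/2$, and it tends to $2$ exactly when $m/\log\log\ell\to\infty$. A polynomial loss is unavoidable even for a single accuracy curve with two steps of memory.

## 1 Introduction

Many computations are retried with fresh randomness until one attempt succeeds. Examples include training a network with random hyperparameters and running a randomized SAT solver. An attempt usually reports several measures of progress, such as training and validation accuracy, and these can be used to abandon it early.

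Streeter (2019) found the optimal way to use such reports when their distribution is known. In his experiments, policies fitted to previously collected curves gave large speedups, while policies that learned on the fly recovered only a small part of them. He asked how much of this gap better estimation could close.

In this work we answer the worst-case form of that question, under assumptions that favor the learner. A run that leads in every metric has better prospects, and good luck in one metric never signals bad luck in another. The remaining difficulty is that two runs may be incomparable.

One might expect this difficulty to be minor, since without any metrics an unknown prior costs only a logarithmic factor (Luby et al., 1993). One might also expect each new metric to raise the exponent. Neither is true. Suppose a fraction $p$ of runs are promising but mutually incomparable. In any fixed dimension, positive dependence forces a fraction of order $p^2$ to dominate a constant share of them. A policy that has sampled $\ell$ runs can finish all the promising ones, at cost $p\ell\cdot\ell$, or it can look for a dominating run, at cost $p^{-2}$. These costs meet at $\ell^{4/3}$.

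We make two contributions. First, we prove a lower bound based on this tradeoff. It applies to every policy, including those that pause and resume runs or learn from training curves.

Second, we give a policy that matches the exponent with no training data. This is the harder direction, because incomparable runs can appear at any time scale and the route to a dominating run is itself unknown. Both bounds are governed by one quantity from order dimension theory, which lets us locate the point at which extra metrics start to hurt.

## 2 Related Work

Our benchmark is the optimal policy of Streeter (2019). The closest earlier result on unknown distributions is that of Luby et al. (1993). For runs that reveal nothing before they succeed, they give a restart schedule with expected time $O(\ell\log\ell)$ and show that this order is optimal. We know of no earlier bound for runs with several monotone metrics that improves on the trivial $O(\ell^2)$.

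Successive Halving (Karnin et al., 2013; Jamieson & Talwalkar, 2016) and Hyperband (Li et al., 2018) rank runs by one number. Their guarantees are expressed through gaps and convergence rates. Schmucker et al. (2021) evaluate variants that rank runs by Pareto dominance, an idea that our pruning step also uses. Goel et al. (2017) bound the number of trajectories needed to learn a stopping rule from a class of finite VC dimension. Monotone rules on two metrics have infinite VC dimension, so those bounds do not apply here.

Finally, we use association of random variables (Harris, 1960; Esary et al., 1967) and the suitable families of permutations of Dushnik (1950). The combinatorial estimates in §3.5 are essentially due to Spencer (1971) and Kierstead (1996).

## 3 Theoretical Results

We define the problem, state the minimax rates, and prove the lower and upper bounds. We then evaluate the combinatorial quantity on which both depend. Throughout, $\lg=\log_2$. Comparisons, maxima and minima of vectors are coordinatewise, and "increasing" is meant weakly.

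### 3.1 Problem Definition

A *run* is a random sequence of observations $X_1,X_2,\dots$. At unit cost, a *run-switching policy* may make the first observation of a new independent run or the next observation of an existing one. Its goal is to observe the success symbol $\star$ in the least expected time.

A *stopping rule* $\tau$ follows a single run for at least one step. Let $q(\tau)$ be its probability of success and $c(\tau)$ its expected length. When the law of a run is known, the optimal expected time over all run-switching policies is $\inf_\tau c(\tau)/q(\tau)$ (Streeter, 2019, Lemmas 1 and 3).

#### 3.1.1 Types of Runs

We identify $\star$ with $(\infty,\dots,\infty)$.

**Definition 1.** A **monotone process with $m$ metrics** is a Markov chain, not necessarily time-homogeneous, with a fixed start $X_0$ and Borel state spaces $\mathcal O_t\subseteq\mathbb R^m\cup\{\star\}$. The state $\star$ is absorbing. For all $t$ and all bounded measurable increasing $f,g$:

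- **(M)** $\mathbb E[f(X_{t+1})\mid X_t=x]$ is increasing in $x$.
- **(A)** $\operatorname{Cov}(f(X_{t+1}),g(X_{t+1})\mid X_t=x)\ge0$ for every $x$.

Both conditions hold if $X_{t+1}$ is an increasing function of $X_t$ and of fresh independent real random variables. In that case (A) is Harris's inequality. In hyperparameter tuning, $\star$ might replace every state in which the metrics meet their targets.

Both conditions extend to transitions over several steps. This is immediate for (M). For (A), if $P$ and $P'$ are consecutive kernels, then
$$PP'(fg)\ge P(P'f\cdot P'g)\ge PP'f\cdot PP'g .$$

**Definition 2.** Let $\ell\ge6$ be an integer, and consider the monotone processes with $m$ metrics that have a stopping rule with $c(\tau)/q(\tau)\le\ell$. The **minimax time** $M_m(\ell,s)$ is the infimum, over randomized run-switching policies, of the worst-case expected time to success on this class. The policy knows $m$ and $\ell$, and receives $s$ independent complete runs as free training data. Successes in the training data do not count.

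### 3.2 Minimax Rates

**Theorem 1.** *(a) For every fixed $m\ge2$ and every $s\ge0$,*
$$\frac{\ell^{4/3}}{512}\le M_m(\ell,s)\le \ell^{4/3}\exp\!\big(O_m(\sqrt{\ln\ell\,\ln\ln\ell})\big).$$

*(b) Let $\ell\to\infty$, with $s\le\ell^{O(1)}$, $m\ge2$ and $m/\lg\lg\ell\to\beta$. Then*
$$M_m(\ell,s)=\begin{cases}\ell^{4/3+o(1)}&\text{if }0\le\beta<1,\\ \ell^{3/2+o(1)}&\text{if }1<\beta<2,\\ \ell^{2-o(1)}&\text{if }\beta=\infty.\end{cases}$$
*For finite $\beta$, the lower and upper limits of $\log_\ell M_m(\ell,s)$ are less than $2$. Both are $2-(2+o(1))/\lg\beta$ as $\beta\to\infty$.*

For hyperparameter tuning, part (a) says that with two metrics the prior can be worth a factor of order $\ell^{1/3}$. This holds against Hyperband, its multi-objective variants, and any method that fits a policy to sampled curves. For any fixed number of metrics, the prior is never worth much more.

The proof has two parts, both stated in terms of the following quantity.

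**Definition 3.** A set in $\mathbb R^m$ is **$k$-free** if none of its points is $\le$ the maximum of $k$ or fewer of the others. $D_k(m)$ is the supremum of the sizes of such sets.

For example, $D_1(m)=\infty$ when $m\ge2$, because the plane contains infinite antichains. We will see that $D_k(m)$ is finite for $k\ge2$.

**Theorem 2.** *If $k\ge2$ and $D_{k-1}(m)\ge(\ell+s)^5$, then*
$$M_m(\ell,s)\ge \frac{\ell^{2k/(k+1)}}{256k}.$$

**Theorem 3.** *Let $k\ge2$ and $\Lambda=m\ln(2mD_k(m+1))+\ln\ln\ell$. Then, with an absolute implied constant,*
$$M_m(\ell,0)\le\ell^{2k/(k+1)}\exp\!\big(O(\Lambda+\sqrt{\Lambda\ln\ell})\big).$$

### 3.3 A Lower Bound

The hard process reveals at its first step whether it will eventually succeed, but only to a policy that knows the prior.

*Proof of Theorem 2.* Set
$$T=\lfloor\ell/3\rfloor,\quad N=\lfloor T^{(k-1)/(k+1)}\rfloor,\quad B=\frac{NT}{4k},\quad H=\ell^2(\ell^2+s).$$
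Because $NH\le(\ell+s)^5$, there is a $(k-1)$-free set $A$ of $NH$ points. Translate it so that all coordinates are positive, and divide it into $H$ blocks of size $N$. The process is indexed by a set $I$ containing one point from each block.

A run draws a set $S\subseteq A$, including each point independently with probability $1/(HT)$. Its first observation is $X_1=\max S$, or the origin if $S$ is empty. Call a state *good* if it lies above a point of $I$ or above at least $k$ points of $A$. The state never changes after step 1, except that at step $T$ a good state becomes $\star$.

The first step is an increasing function of independent bits, and later steps are deterministic increasing maps. The process is therefore monotone. Because $A$ is $(k-1)$-free, $X_1$ is good if and only if $|S|\ge k$ or $S\cap I\ne\emptyset$.

Consider the rule that continues to step $T$ when $X_1$ is good and stops otherwise. It has $q\ge1-e^{-1/T}\ge1/(2T)$ and $c\le1+qT$. Hence $c/q\le3T\le\ell$.

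Now fix a policy and choose $I$ uniformly at random. Draw in advance the sets $S$ for the training runs and for the first $\lfloor B\rfloor$ runs that the policy starts, which we call *online* runs. The probability that some online run has $|S|\ge k$ is at most
$$B(N/T)^k=\frac{N^{k+1}}{4kT^{k-1}}\le\frac18 .$$
A run meets a given block with probability at most $N/(HT)\le1/H$. So the probability that some block is met both by an online run and by another run is at most $B(B+s)/H\le1/8$.

Condition on sets for which neither event occurs. Whether an online run is good then depends only on the choice of $I$ in blocks that no other run meets. These events are independent of each other and of the training data, and each has probability at most $k/N$.

The policy learns whether a run is good only by spending $T$ steps on it. Its conditional probability of success within $B$ steps is thus at most $(B/T)(k/N)=1/4$. Overall, it needs more than $B$ steps with probability at least $1/2$. For some $I$, its expected time is at least
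$$\frac B2\ge\frac{T^{2k/(k+1)}}{16k}\ge\frac{\ell^{2k/(k+1)}}{256k},$$
where we used $T\ge\ell/4$. ∎

Condition (A) is needed for any subquadratic upper bound. Without it we could take $m=k=2$ and $N=T$, and let $S$ be one uniformly random point. The same proof would then give $\Omega(\ell^2)$.

### 3.4 A Matching Policy

We now prove Theorem 3. Lemma 1 shows that a run can be discarded without loss if enough other runs dominate it. Lemma 2 finds large groups of runs for which dominating runs must exist. The policy uses the history of such a group to build a stopping rule that produces them.

#### 3.4.1 Exchanging runs

Fix integers $\rho\ge2$ and $J\ge1$ with $n=\rho^J\ge20\ell$. For $1\le j\le J$, define *checkpoints* $t_j=\rho^j$ and *quotas* $K_j=n/t_j$. Let $t_0=0$.

For a finite list $P$ of states at time $t_j$, let $P^+$ be the result of advancing them independently to the next checkpoint. Define
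$$V_J(P)=\mathbf 1[\star\in P],\qquad V_j(P)=\max_{Q\subseteq P,\ |Q|\le K_j}\mathbb E\,V_{j+1}(Q^+)\quad(1\le j<J).$$
Thus $V_j$ is the best success probability for a policy that knows the prior and obeys the quotas. Let $V_0$ be the expectation of $V_1$ on $n$ new runs.

**Lemma 1.** *(i) $V_0\ge0.6$. (ii) $V_j(P)$ does not decrease if we add a state, or if we remove a state that is $\le$ at least $K_j$ other members of $P$. (iii) For $j<J$, $\mathbb E\,V_{j+1}(P^+)\ge V_j(P)$.*

*Proof.* For (i), take a rule $\tau$ with $c\le\ell q$, so that $1\le c\le\ell$. It lasts more than $2\ell$ steps with probability at most $c/(2\ell)\le q/2$. It therefore succeeds within $2\ell$ steps with probability at least $q/2\ge c/(2\ell)$.

Apply $\tau$ to $\lceil4\ell/c\rceil\le5\ell/c$ of the $n$ runs. With probability at least $1-e^{-2}-1/4>0.6$, one of them succeeds within $2\ell$ steps and their total length is at most $20\ell\le n$. On this event, at most $K_j$ of them continue past $t_j$, for every $j$. At each checkpoint, keep a successful run if there is one, and otherwise keep up to $K_j$ runs that $\tau$ has not stopped. This obeys the quotas and succeeds on the event.

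For (ii), adding a state clearly cannot hurt. By (M) and backward induction, $V_j$ is increasing in each state. Suppose an optimal $Q$ contains the state to be removed. One of the $K_j$ states above it lies outside $Q$ and can take its place.

Part (iii) holds because adding states does not decrease $V_{j+1}$. ∎

The proof of (i) shows that $4\ell$ runs of length $2\ell$ succeed with constant probability, so $M_m(\ell,0)=O(\ell^2)$ for all $m$. For comparison with Theorem 1, when $m=1$ the lemma lets us take $\rho=2$ and keep the $K_j$ highest runs. This is Successive Halving, and it costs $O(\ell\log\ell)$.

#### 3.4.2 Dominated groups

To break ties, we give each run an independent uniform *tag* in $[0,1]$ and treat it as an extra coordinate that never changes. States now have dimension $d=m+1$. Drawing the tag can be viewed as a preliminary step, so (M) and (A) still hold between checkpoints. Put
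$$w=4d\,(D_k(d)+1),\qquad\gamma=\frac1{2w^d}.$$

The next lemma is a positive-fraction Ramsey statement, in the spirit of Bárány & Valtr (1998).

**Lemma 2.** *Any list $W$ of at least $w$ states has sublists $W_0,\dots,W_k$, each of size at least $\gamma|W|$, such that every member of $W_0$ is $\le\max(a_1,\dots,a_k)$, where $a_i=\min W_i$.*

*Proof.* Sort $W$ by each coordinate, breaking ties arbitrarily. Cut each order into $w$ consecutive slabs of size at most $2|W|/w$. This assigns each member to a cell in $\{1,\dots,w\}^d$. Call a cell *heavy* if it has at least $\gamma|W|$ members. Heavy cells contain at least half of $W$.

At most $2d|W|/w$ members share a slab with a given cell. We can therefore greedily choose $D_k(d)+1$ heavy cells, no two of which share a slab. Their index vectors are not $k$-free. So one of the cells, $W_0$, has index $\le$ the maximum of the indices of others $W_1,\dots,W_k$, with repetition allowed. In each coordinate, some $W_i$ then occupies a strictly later slab than $W_0$. ∎

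We also need to compare counts with probabilities. A *corner* of a list of points is a vector each of whose coordinates equals the same coordinate of some point in the list. Let $r=\lceil12dJ\ln n\rceil$. The following standard estimate is proved in Appendix A.

**Lemma 3.** *Let $Y_1,Y_2,\dots$ be at most $n$ independent random points of dimension at most $dJ$. Write $\nu(z)=|\{i:Y_i\ge z\}|$ and $\mu(z)=\sum_i\mathbb P[Y_i\ge z]$. With probability at least $1-2n^{-8}$, every corner $z$ satisfies*
$$\nu(z)\le2\mu(z)+r\qquad\text{and}\qquad\mu(z)\le2\nu(z)+r.$$

#### 3.4.3 The policy

Set
$$R=n^{(k-1)/(k+1)},\qquad\Gamma=(4/\gamma)^J.$$
The *path* of a run at checkpoint $j$ is the list of its states at $t_1,\dots,t_j$. The policy holds *active* runs, which are divided into groups, and *reserved* runs, which are simply continued to time $n$. Each group has a *threshold path* $z=(z_1,\dots,z_j)$.

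**Algorithm 1 (SplitAndReplace).** Begin with $n$ *original* runs. They are all active and form one group, whose threshold path is empty. For $j=1,\dots,J$, advance all active and reserved runs to time $t_j$. Then, if $j<J$, do the following.

1. **Split.** Consider each group $G$, with threshold path $z$. While more than $2r/\gamma$ of its members are unassigned, apply Lemma 2 to their current states. Make $W_0$ a new group, with threshold path $(z,\max(a_1,\dots,a_k))$. Reserve the members that remain at the end. The new groups replace $G$.
2. **Prune.** Simultaneously discard every active run whose path is $\le$ the paths of at least $K_j$ other undiscarded original runs.
3. **Replace.** Consider each group that has more than $2r\Gamma RK_j$ members after pruning, and let $z$ be its threshold path.
   - Start $\lceil nR\rceil$ fresh runs. Abandon each at the first checkpoint $i\le j$ where its state is not $\ge z_i$.
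   - Reserve $K_j$ of the runs that pass all $j$ tests. If fewer pass, reserve them all and call this a *shortage*.
   - Discard every active run whose path is $\le z$.

By construction, the path of each group member is $\le$ the threshold path of its group. The groups depend only on the original runs.

#### 3.4.4 Analysis

For the analysis, generate the original runs up to time $n$ in advance, and let the algorithm continue even after a success. Let $\mathcal E$ be the event that the conclusion of Lemma 3 holds in both of the following cases, for every $j<J$:

- for the states at $t_j$ of each group about to be split, under their conditional laws given the history through $t_{j-1}$;
- for the paths at checkpoint $j$ of all $n$ original runs.

There are at most $n^2$ applications, so $\mathbb P[\mathcal E]\ge0.95$. The event depends only on the original runs.

Let $u(z)$ be the probability that the path of a fresh run is $\ge z$. The next lemma bounds $u$ on both sides. The lower bound will show that replacements can be found, and the upper bound that looking for them is cheap.

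**Lemma 4.** *Assume $\mathcal E$, and let $G$ be a group formed at checkpoint $j$, with threshold path $z$.*

*(i) $u(z)\ge\big(|G|/(\Gamma n)\big)^k$.*

*(ii) If $G$ is nonempty after pruning, then $u(z)\le2r/t_j$.*

*Proof.* For (i), we show by induction that $u(z)\ge((\gamma/4)^j|G|/n)^k$. This holds for the initial group, and it remains true when members are discarded.

Suppose $G'$ is split from $G$ at checkpoint $j$, and let $W\supseteq G'$ be the members unassigned at that moment. Each $a_i$ is a corner with at least $\gamma|W|\ge2r$ members of $G$ above it. Summing over the members' states $x$ at time $t_{j-1}$, the event $\mathcal E$ gives
$$\sum_{x}\mathbb P[X_{t_j}\ge a_i\mid X_{t_{j-1}}=x]\ge\frac{\gamma|W|-r}2\ge\frac{\gamma|G'|}4 .$$

Consider a fresh run whose path is above the threshold path of $G$. Its state $y$ at time $t_{j-1}$ is above every such $x$. (When $j=1$, all these states equal the start state.) By (M), the run moves above $a_i$ with probability at least $\gamma|G'|/(4|G|)$. By repeated use of (A),
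$$\mathbb P\big[X_{t_j}\ge\max(a_1,\dots,a_k)\mid X_{t_{j-1}}=y\big]\ge\left(\frac{\gamma|G'|}{4|G|}\right)^k .$$
The Markov property completes the induction.

For (ii), let $x$ be a member of $G$ that survives pruning. Let $y$ be another original run whose path at checkpoint $j$ is above that of $x$. We claim that $y$ was not discarded at any checkpoint $i<j$. If $y$ had been pruned, the $K_i$ runs above it would also have been above $x$, and distinct from $x$ because of the tags. Then $x$ would have been pruned too. If $y$ had been discarded for lying below a threshold path, so would $x$.

Every such $y$ was therefore counted when $x$ survived pruning, so there are fewer than $K_j$ of them. The path of $x$ is $\le z$, so at most $K_j$ original runs have paths $\ge z$. Since $z$ is a corner of the original paths, $\mathcal E$ gives $nu(z)\le2K_j+r\le2rK_j$. ∎

*Proof of Theorem 3.* We bound the chance of a shortage, the cost, and the chance of success.

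**Shortages.** Condition on original runs for which $\mathcal E$ holds, and consider a group replaced at checkpoint $j$. Lemma 4 gives
$$\left(\frac{2rR}{t_j}\right)^k\le u(z)\le\frac{2r}{t_j}.\tag{1}$$
Because $R^{k+1}=n^{k-1}$, the expected number of fresh runs that pass is at least
$$nR\,(2rR/t_j)^k=(2rK_j)^k\ge2K_j+r .$$
By inequality (3) of Appendix A, a shortage has probability at most $e^{-r/2}$. There are at most $n^2$ groups, so the probability of any shortage is less than $0.05$.

Comparing the two ends of (1) also gives $t_j^{k-1}\ge R^k$, that is, $t_j\ge n^{k/(k+1)}$. Replacement therefore happens only at checkpoints with
$$K_j\le n^{1/(k+1)}\le R.\tag{2}$$

**Cost.** Each application of Lemma 2 assigns at least a fraction $\gamma$ of the remaining members. A group thus has at most $L=\lceil\gamma^{-1}\ln n\rceil$ children, and at most $L^J$ groups ever exist. Under the same conditioning, we charge three costs to each group.

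- *Advancing its members.* A group formed at checkpoint $j$ has at most $2r\Gamma RK_j$ members after step 3. Advancing them to $t_{j+1}$ costs at most $2r\Gamma\rho\,nR$. This also bounds the cost $n\rho$ of the initial group.
- *Finishing reserved runs.* By (2), the group contributes at most $2r/\gamma+R$ reserved runs. Together they cost at most $2r\Gamma\,nR$.
- *Looking for replacements.* Each proper nonempty prefix of its threshold path belongs to an ancestor that survived pruning. By Lemma 4(ii), a fresh run has expected cost at most
$$t_1+\sum_{i=1}^{j-1}t_{i+1}\,u(z_1,\dots,z_i)\le2r\rho J .$$
The expected total is at most $4r\rho J\,nR$.

Since $J\le\Gamma$, the conditional expected cost of Algorithm 1 is at most
$$C=8r\Gamma\rho L^J\,n^{2k/(k+1)}.$$
The conditional probability that the cost exceeds $20C$ is at most $0.05$.

**Success.** We now drop the conditioning. Let $P_j$ list the states of the active and reserved runs when they reach $t_j$. In the absence of a shortage, steps 1–3 do not decrease $V_j$, by Lemma 1(ii). For pruning, remove the runs in increasing order of tag, so that each is removed while the runs above it are still present. For replacement, each discarded run lies below the $K_j$ runs just reserved.

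Let $Z_j=1$ if a shortage occurred before checkpoint $j$, and $Z_j=V_j(P_j)$ otherwise. No run is observed beyond $t_j$ during checkpoint $j$, so Lemma 1(iii) shows that $Z_j$ is a submartingale. Therefore
$$\mathbb P[\text{success or shortage}]\ge\mathbb E Z_J\ge V_0\ge0.6 .$$
Subtract $0.05$ for each of the failure of $\mathcal E$, a shortage on $\mathcal E$, and excess cost on $\mathcal E$. Algorithm 1 succeeds within $20C$ steps with probability at least $0.45$. Repeating it with this time limit gives expected time $O(C)$.

**Parameters.** Take $J=\lceil\sqrt{(\ln\ell)/\Lambda}\,\rceil$ and $\rho=\lceil(20\ell)^{1/J}\rceil$. Then $n\le2^J\cdot20\ell$, and $\ln(1/\gamma)$, $\ln L$ and $\ln r$ are all $O(\Lambda)$. Hence
$$\ln\frac{C}{\ell^{2k/(k+1)}}=O\!\left(J\Lambda+\frac{\ln\ell}J\right)=O\big(\Lambda+\sqrt{\Lambda\ln\ell}\big).\qquad∎$$

For fixed $m$ and $k=2$, the policy need not know $\ell$. It can try the guesses $8,16,32,\dots$, making three attempts at each. Once the guess is at least $\ell$, all three fail with probability less than $1/6$. The cost bound eventually grows by a factor of less than $3$ per guess, so the expected time obeys a bound of the same form.

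### 3.5 Relationship to Order Dimension

The coordinates of a $k$-free set give $m$ orderings in which every point comes above any $k$ others at least once. These are the suitable families of Dushnik (1950). The following estimates are versions of those of Spencer (1971) and Kierstead (1996), and we include proofs for completeness.

**Lemma 5.**

*(i) $D_2(m)\le2^{2^{m-1}}$.*

*(ii) $D_k(m)\le1+2^{m+1}D_{k-1}(\lfloor m/2\rfloor)$ for $k\ge3$ and $m\ge2$.*

*(iii) $D_k(m)\ge2^b$ if $m>k2^k\ln(2b)$. Also, $D_2(m)\ge2^b$ if $b\le\binom{m-2}{\lfloor(m-2)/2\rfloor}$.*

*Proof.* For (i), sort $2^{2^{m-1}}+1$ points by their first coordinate. By the Erdős–Szekeres theorem, any $a^2+1$ numbers contain a monotone subsequence of length $a+1$. Applying this to each remaining coordinate leaves three points that are monotone in every coordinate. The middle one is $\le$ the maximum of the other two.

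For (ii), take a $k$-free set of size $N$. In every pair, one point is at least the other in $\lceil m/2\rceil$ coordinates. Some point $y$ wins at least $(N-1)/2$ of these comparisons, and at least $(N-1)/2^{m+1}$ of its wins use the same coordinates. Project those losers onto the other $\lfloor m/2\rfloor$ coordinates. The projections are distinct and $(k-1)$-free, since otherwise adding $y$ would contradict $k$-freeness.

For (iii), choose strings $\sigma_1,\dots,\sigma_m\in\{0,1\}^b$. Map $x\in\{0,1\}^b$ to the point whose $i$th coordinate has binary expansion $x\oplus\sigma_i$. Then $x$ exceeds $y$ in that coordinate exactly when $\sigma_i$ disagrees with $x$ at the first position where $x$ and $y$ differ. The image is therefore $k$-free if the strings display every pattern on every set of at most $k$ positions.

Random strings fail to do so with probability at most $(2b)^k\exp(-m2^{-k})<1$. For $k=2$, assign the $b$ positions distinct subsets of $\{1,\dots,m-2\}$ of equal size. Let $\sigma_i$ indicate the subsets that contain $i$, and add the two constant strings. ∎

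*Proof of Theorem 1.* Part (a) follows from Theorems 2 and 3 with $k=2$, because $D_1(m)=\infty$ and $D_2(m+1)<\infty$.

For (b), parts (i) and (ii) of Lemma 5 give $\lg D_k(m)\le2^{m/2^{k-2}}+O(m+k)$. If $\beta<2^{k-2}$, then $\Lambda=o(\ln\ell)$, and Theorem 3 bounds the exponent by $2k/(k+1)$. This is $4/3$ for $\beta<1$ and $3/2$ for $\beta<2$.

In the other direction, Theorem 2 always gives the exponent $4/3$. Apply Lemma 5(iii) with $b=\lceil5\lg(\ell+s)\rceil=O(\log\ell)$. Theorem 2 then gives $3/2$ when $\beta>1$, and $2k/(k+1)$ when $\beta\ge k2^k$. Together with the $O(\ell^2)$ bound of §3.4.1, this proves the three displayed cases.

For large finite $\beta$, we can take $k\le\lg\beta+3$ in the upper bound and $k\ge\lg\beta-\lg\lg\beta-1$ in the lower bound. Since $2k/(k+1)=2-2/(k+1)$, the last claim follows. ∎

### 3.6 Accuracy Curves with Memory

Several metrics also arise when a run reports one number but its recent history matters. Say that a scalar curve $Y_t$, with $\infty$ denoting success, is *monotone with memory $m$* if the law of its next value depends only on $t$ and the last $m$ values, and is stochastically increasing in those values.

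The last $m$ values, replaced by $\star$ on success, form a monotone process. Here (A) holds automatically, because the possible next states are totally ordered. Theorem 1 therefore gives expected time $\ell^{4/3+o(1)}$ for every fixed memory. A polynomial loss remains necessary.

**Theorem 4.** *On monotone curves with memory two and Bayes optimal time at most $\ell$, every policy without training data has worst-case expected time $\Omega(\ell^{5/4})$.*

*Proof.* Let $N=\lfloor(\ell/5)^{1/4}\rfloor$, $p=N^{-3}$ and $T=2N^4+1$. Let $\xi_1,\dots,\xi_N$ be independent bits with mean $p$, and put $S=\{j:\xi_j=1\}$. Starting from $Y_{-1}=Y_0=0$, define for $1\le j\le N$
$$Y_{2j-1}=\max(Y_{2j-3},\,j\xi_j),\qquad Y_{2j}=\max\big(Y_{2j-2},\,(N+1-j)\mathbf 1[Y_{2j-1}\ge j]\big).$$
After $2N$ steps, the last two values are $(\max S,\,N+1-\min S)$, or $(0,0)$ if $S$ is empty. From then on $Y_t=Y_{t-2}$, with one exception. In instance $i\in\{1,\dots,N\}$, the run succeeds at step $T$ if $(Y_{T-2},Y_{T-1})\ge(i,N+1-i)$.

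Every update is increasing in the last two values. The rule that checks the success condition at step $2N$, and continues only if it holds, has $c/q\le2N/p+T\le\ell$.

Run any policy for $B=N^5/4$ steps on the version of this process that never succeeds. Each step reveals at most one bit. Once the first nonzero bit of a run is revealed, the run contains another with probability at most $Np$. So with probability at least $1-BNp^2=3/4$, every run that reaches step $T$ has $|S|\le1$.

Each such run would succeed in at most one instance, and there are at most $B/T\le N/8$ of them. On instance $i$, the policy behaves identically until it succeeds. For uniform $i$, it therefore succeeds within $B$ steps with probability at most $3/8$. Its expected time on some instance is at least $N^5/8$. ∎

## 4 Conclusions

We have determined, at the level of exponents, how closely the Bayes optimal early stopping policy can be approached on monotone runs without knowing the prior. Our main conclusions are:

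- With any fixed number $m\ge2$ of metrics, the prior is worth a factor of $\ell^{1/3+o(1)}$ in the worst case, however many training curves are available.
- The exponent is controlled by order dimension, and it first changes at $m\approx\lg\lg\ell$.
- The optimal exponent is attained by a policy that reads thresholds from a group of incomparable runs and then restarts until it finds runs that dominate the whole group.

Our upper bound leaves a subpolynomial gap, and its constants are doubly exponential in $m$, so Algorithm 1 is not a practical method as it stands. For scalar curves with bounded memory of at least two, we have shown only that the exponent lies between $5/4$ and $4/3$.

## References

Bárány, I. and Valtr, P. A positive fraction Erdős–Szekeres theorem. *Discrete & Computational Geometry*, 19, 1998.

Dushnik, B. Concerning a certain set of arrangements. *Proc. Amer. Math. Soc.*, 1:788–796, 1950.

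Esary, J. D., Proschan, F., and Walkup, D. W. Association of random variables, with applications. *Ann. Math. Statist.*, 38, 1967.

Goel, K., Dann, C., and Brunskill, E. Sample efficient policy search for optimal stopping domains. *IJCAI*, 2017.

Harris, T. E. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56, 1960.

Jamieson, K. and Talwalkar, A. Non-stochastic best arm identification and hyperparameter optimization. *AISTATS*, 2016.

Karnin, Z., Koren, T., and Somekh, O. Almost optimal exploration in multi-armed bandits. *ICML*, 2013.

Kierstead, H. A. On the order dimension of 1-sets versus $k$-sets. *J. Combin. Theory Ser. A*, 73, 1996.

Li, L., Jamieson, K., DeSalvo, G., Rostamizadeh, A., and Talwalkar, A. Hyperband: A novel bandit-based approach to hyperparameter optimization. *JMLR*, 18, 2018.

Luby, M., Sinclair, A., and Zuckerman, D. Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 47, 1993.

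Schmucker, R., Donini, M., Zafar, M. B., Salinas, D., and Archambeau, C. Multi-objective asynchronous successive halving. arXiv:2106.12639, 2021.

Spencer, J. Minimal scrambling sets of simple orders. *Acta Math. Acad. Sci. Hungar.*, 22:349–353, 1971.

Streeter, M. Bayes optimal early stopping policies for black-box optimization. arXiv:1902.08285, 2019.

## Appendix A

We prove Lemma 3 by the usual sample compression argument.

Let $Z$ be a sum of independent indicators, with mean $\bar\mu$. Then $\mathbb Ee^{Z}\le e^{(e-1)\bar\mu}$ and $\mathbb Ee^{-Z}\le e^{-(1-1/e)\bar\mu}$. For $\lambda\ge0$, Markov's inequality gives
$$\mathbb P[Z\ge2\bar\mu+\lambda]\le e^{-\lambda},\qquad\mathbb P[\bar\mu\ge2Z+\lambda]\le e^{-\lambda/2}.\tag{3}$$

A corner is specified by choosing one point for each coordinate, which can be done in at most $n^{dJ}$ ways. Fix a choice and condition on the chosen points, so that the corner $z$ is determined. The number $Z$ of other points above $z$ is a sum of independent indicators. Its mean $\bar\mu$ satisfies
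$$Z\le\nu(z)\le Z+dJ,\qquad\bar\mu\le\mu(z)\le\bar\mu+dJ.$$
Apply (3) with $\lambda=r-dJ$ and take a union bound over the choices. The conclusion of the lemma fails with probability at most
$$2n^{dJ}e^{-(r-dJ)/2}\le2n^{-4dJ}\le2n^{-8}.\qquad∎$$
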